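\documentclass[journal]{IEEEtran}
\usepackage{amsmath,amssymb}
\newtheorem{definition}{Definition}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newcommand{\Tr}{\mathrm{Tr}}
\newcommand{\oS}{\overline{S}}
\newcommand{\uS}{\underline{S}}

\begin{document}
\title{Entropy Inequalities Beyond {i.i.d.}:\\ A Hardy Paradox with Quantum Side Information}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We ask whether the inequalities obeyed by the von Neumann entropy carry over to the spectral entropy rates of arbitrary sequences of states. The setting is a fixed number of systems of $O(n)$ qubits, conditioned on a memory of unrestricted finite dimension. The limiting information spectra are shown to be spectral measures of self-adjoint operators, and every linear inequality for the conditional entropies holds as an inequality between these operators. This gives each inequality a weak spectral form. The operators need not commute, and any pair of positive matrices can be realized. From Hardy's paradox we then obtain four random strings of $4n$ bits, with a memory of $2n^2+12n$ qubits, that violate the sharp spectral form of a sum of six strong subadditivity inequalities. That form is valid for every classical memory. With a larger memory, the analogue for smooth min- and max-entropies fails by an amount proportional to the length of the strings, for any fixed smoothing parameters. Whether such violations occur with a memory of $O(n)$ qubits is left open.
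\end{abstract}

\section{Introduction}

\PARstart{M}{any} arguments about memoryless sources consist of writing down several instances of strong subadditivity, adding them, and cancelling the unwanted terms. For a source that is not {i.i.d.} the optimal rates are no longer entropies, and one would like to know how much of this calculus is still available.

In the information spectrum method of Han and Verd\'u \cite{verdu94,han} each entropy is replaced by an upper and a lower rate. These are the extreme values of a random variable, the information density. All the densities are defined on one probability space, where they obey the Shannon inequalities with probability tending to one. Such inequalities may therefore still be added and their terms cancelled.

The method was extended to quantum states in \cite{hayashi03,nagaoka07}. Bowen and Datta \cite{bowen06} proved spectral versions of the chain rule, strong subadditivity and the Araki-Lieb inequality. Their rates were later identified with limits of smooth entropies \cite{datta09}, for which chain rules with dimension-independent corrections are known \cite{vitanov13}. These results suggest that all the consequences of strong subadditivity should transfer in the same way. One possible route was simultaneous smoothing \cite{drescher13}, which Collins has shown to be impossible \cite{collins26}. His counterexample is {i.i.d.}, however, so its rates satisfy every entropy inequality. It is also known that certain non-Shannon inequalities of classical information theory fail for the von Neumann entropy itself \cite{sun26,fanizza26}. Our concern is with inequalities that the von Neumann entropy does satisfy.

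In this paper we show that these inequalities transfer as inequalities between \emph{operators}, and that the classical calculus fails because the operators do not commute. The systems have $O(n)$ qubits and are conditioned on a memory $E$ of any finite size. Theorem~\ref{thm:operators} constructs the operators, for any number of systems. Theorem~\ref{thm:realize} shows that they can reproduce any Bell experiment with two settings per party. Theorems~\ref{thm:hardy} and~\ref{thm:smooth} then give a sum of strong subadditivity inequalities whose sharp spectral form, and whose smooth entropy form, are both false. The memory has $O(n^2)$ qubits in the first example and is larger in the second. In both, everything except the memory is classical.

\section{Preliminaries}

\subsection{Spectral Forms of an Inequality}

Logarithms are to base $2$, $H$ is the von Neumann entropy, and $|A|$ is the dimension of $A$. We write $\{X\geq 0\}$ for a spectral projection and $X_+=\{X\geq0\}X$. For a sequence of finite-dimensional states $\rho_n^{AE}$ put
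\begin{equation}
f_n(\gamma)=\Tr\big(\rho_n^{AE}-2^{-n\gamma}I^A\otimes\rho_n^E\big)_+ .
\end{equation}
The conditional spectral entropy rates of \cite{bowen06} are
\begin{align}
\oS(A|E)&=\inf\{\gamma: f_n(\gamma)\to1\},\\
\uS(A|E)&=\sup\{\gamma: f_n(\gamma)\to0\}.
\end{align}

\begin{definition}
A \emph{source} is a sequence of finite-dimensional states $\rho_n$ on $A_1\cdots A_mE$, with $m$ fixed. It has \emph{finite alphabets} if $\log|A_i|=O(n)$ for each $i$. No bound is placed on the memory $E$.
\end{definition}

For $J\subseteq\{1,\dots,m\}$ let $A_J$ denote the systems indexed by $J$. We abbreviate $H(A_J|E)$, $\oS(A_J|E)$ and $\uS(A_J|E)$ to $H_J$, $\oS_J$ and $\uS_J$.

\begin{definition}
An \emph{entropy inequality} is a relation $\sum_Jc_JH_J\geq0$ that holds for all finite-dimensional states. Its \emph{weak form} is
\begin{equation}
\sum_{c_J>0}c_J\oS_J+\sum_{c_J<0}c_J\uS_J\geq0 .
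\end{equation}
Its \emph{sharp form at $K$} is the stronger statement in which $\oS_K$ and $\uS_K$ are interchanged, for the one set $K$.
\end{definition}

For example, the four strong subadditivity relations in \cite{bowen06} are the four sharp forms of strong subadditivity.

\subsection{Two Basic Lemmas}

The rates can be expressed through a random variable. Take eigendecompositions
\[
\rho_n^{AE}=\sum_i\lambda_i|u_i\rangle\langle u_i|,\qquad
I^A\otimes\rho_n^E=\sum_j\mu_j|v_j\rangle\langle v_j| .
\]
Draw $(i,j)$ with probability $\lambda_i|\langle u_i|v_j\rangle|^2$, and call
\begin{equation}
Y_n=\tfrac1n\log(\mu_j/\lambda_i)
\end{equation}
the \emph{information density} of $A$ given $E$. Its mean is $H(A|E)/n$. The first lemma is essentially known, and the proof follows Nussbaum and Szko{\l}a \cite{nussbaum09} and Li \cite{li14}.

\begin{lemma}
\label{lem:density}
For all $\gamma$ and all $\delta>0$,
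\begin{gather}
f_n(\gamma)\leq\Pr[Y_n\leq\gamma+\delta]+2^{-n\delta},\label{eq:up}\\
f_n(\gamma)\geq\Pr[Y_n\leq\gamma-\delta]-2^{-n\delta},\label{eq:low}\\
\Pr\big[\,|Y_n|\geq\tfrac1n\log|A|+\delta\,\big]\leq2\cdot2^{-n\delta}.\label{eq:tail}
\end{gather}
In particular, $f_n(\gamma)$ may be replaced by $\Pr[Y_n\leq\gamma]$ in the definitions of $\oS$ and $\uS$.
\end{lemma}
\begin{proof}
Write $\rho=\rho_n^{AE}$, $\omega=I^A\otimes\rho_n^E$ and $c=2^{-n\gamma}$. Then $f_n(\gamma)$ is the maximum of $\Tr[T(\rho-c\omega)]$ over projections $T$. For any such $T$,
\begin{align*}
&1-\Tr[T(\rho-c\omega)]\\
&\quad=\sum_{ij}\lambda_i|\langle u_i|(I-T)|v_j\rangle|^2+c\mu_j|\langle u_i|T|v_j\rangle|^2\\
&\quad\geq\sum_{ij}\frac{\lambda_i\,c\mu_j}{\lambda_i+c\mu_j}|\langle u_i|v_j\rangle|^2 .
\end{align*}
Hence $f_n(\gamma)\leq\mathbb{E}\,(1+2^{n(Y_n-\gamma)})^{-1}$, which gives (\ref{eq:up}).

Next order the $\lambda_i$ increasingly and let $\Pi_i=\{2^{n\delta}c\,\omega\leq\lambda_i\}$. Let $T$ project onto the span of the vectors $\Pi_iu_i$. Since $\|Tu_i\|\geq\|\Pi_iu_i\|$, we have $\Tr[T\rho]\geq\Pr[Y_n\leq\gamma-\delta]$. The $\Pi_i$ are increasing, so the vector produced at step $i$ of the Gram-Schmidt process, if any, lies in the range of $\Pi_i$. Thus $c\,\Tr[T\omega]\leq2^{-n\delta}\sum_i\lambda_i$, and (\ref{eq:low}) follows.

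Finally, $\mathbb{E}\,2^{nY_n}\leq\Tr\,\omega=|A|$. The standard bound $\rho\leq|A|\omega$ gives $\mathbb{E}\,2^{-nY_n}=\Tr[\rho^2\omega^{-1}]\leq|A|$. Markov's inequality now yields (\ref{eq:tail}).
\end{proof}

For a vector $\Psi$ of a composite system, not necessarily normalized, let $\rho^F_\Psi$ be its reduced operator on a subsystem $F$. For real $\tau$ define
\begin{equation}
U_F^\tau(\Psi)=(\rho_\Psi^F)^{-i\tau}\Psi ,
\end{equation}
with the power taken on the support. This map is nonlinear, but for small $\tau$ it is nearly linear in every dimension. This is a form of the quasi-linearity studied by Kalton and Peck \cite{kalton79}. A related linearity of the entropy on superpositions appears in \cite{almheiri17}.

\begin{lemma}
\label{lem:flow}
The maps $U_F^\tau$ preserve norms and satisfy $U_F^\tau U_F^{\sigma}=U_F^{\tau+\sigma}$. If $F\subseteq G$, then $U_F^\tau$ and $U_G^\sigma$ commute. Moreover,
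\begin{equation}
\big|\langle U_F^\tau\Psi|U_F^\tau\Phi\rangle-\langle\Psi|\Phi\rangle\big|\leq|\tau|\big(\|\Psi\|^2+\|\Phi\|^2\big).
\label{eq:almost}
\end{equation}
\end{lemma}
\begin{proof}
In a Schmidt decomposition $\Psi=\sum_is_i\,e_i\otimes e_i'$ across $F$, the map multiplies the $i$th term by $s_i^{-2i\tau}$. It therefore fixes the reduced operators on both $F$ and its complement $F^c$, and $U_F^\tau=U_{F^c}^\tau$. This gives the first assertion. If $F\subseteq G$, then $U_F^\tau$ and $U_{G^c}^\sigma$ act on disjoint systems, and each fixes the reduced operator that defines the other. So they commute.

Let $\Phi=\sum_jr_j\,g_j\otimes g_j'$ be a Schmidt decomposition, and put $w_{ij}=|\langle e_i|g_j\rangle\langle e_i'|g_j'\rangle|$. By the Cauchy-Schwarz inequality every row and column of $w$ has sum at most $1$. The left side of (\ref{eq:almost}) is at most
\[
|\tau|\sum_{ij}2s_ir_j|\ln(s_i/r_j)|\,w_{ij}\leq|\tau|\sum_{ij}(s_i^2+r_j^2)\,w_{ij},
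\]
where we used $2|x|\leq e^x+e^{-x}$. This proves (\ref{eq:almost}).
\end{proof}

\section{Information Operators}

\subsection{Operator Form of the Entropy Inequalities}

Purify the states of a source on the spaces $\mathcal{H}_n$ of $A_1\cdots A_mER$. Since limits need not exist, fix a free ultrafilter $\mathcal{U}$ on the positive integers. The ultraproduct $\mathcal{H}$ is the Hilbert space of bounded sequences $(\Psi_n)$, $\Psi_n\in\mathcal{H}_n$, with inner product $\lim_{\mathcal U}\langle\Psi_n|\Phi_n\rangle$, taken modulo null sequences. Every unit vector of $\mathcal{H}$ is represented by a sequence of unit vectors, and hence by a source.

\begin{theorem}
\label{thm:operators}
Assume finite alphabets. There are bounded self-adjoint operators $h_J$ on $\mathcal{H}$, with $h_\emptyset=0$, that have the following properties.
\begin{enumerate}
\item If $K\subseteq J$, then $h_K$ and $h_J$ commute.
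\item For $K\subseteq J$ and any sequence of unit vectors $\Psi=(\Psi_n)$, the spectral measure of $h_J-h_K$ in $\Psi$ is the limit along $\mathcal{U}$ of the law of the information density of $A_{J\setminus K}$ given $A_KE$ in $\Psi_n$.
\item Every entropy inequality $\sum_Jc_JH_J\geq0$ implies the operator inequality $\sum_Jc_Jh_J\geq0$.
\end{enumerate}
\end{theorem}
\begin{proof}
For real $t$ put $\tau=t/(n\ln2)$ and
\[
\Gamma_{J,n}(t)=U_E^{-\tau}\,U_{A_JE}^{\tau}.
\]
By (\ref{eq:almost}) this map changes the inner products of bounded sequences by $O(1/n)$. It therefore induces a map $\Gamma_J(t)$ of $\mathcal{H}$ that preserves inner products, and any such map is linear. By Lemma~\ref{lem:flow}, $\Gamma_J$ is a one-parameter unitary group, and it commutes with $\Gamma_K$ when $K\subseteq J$.

Let $K\subseteq J$, and let $Y_n$ be the density in part 2. Write $\rho=\rho_{\Psi_n}^{A_JE}$ and $\omega=I\otimes\rho_{\Psi_n}^{A_KE}$. Then
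\[
\Gamma_{K,n}(-t)\Gamma_{J,n}(t)\Psi_n=U_{A_KE}^{-\tau}U_{A_JE}^\tau\Psi_n=\omega^{i\tau}\rho^{-i\tau}\Psi_n ,
\]
so that
\begin{equation}
\langle\Psi|\Gamma_K(-t)\Gamma_J(t)\Psi\rangle=\lim_{\mathcal U}\Tr[\rho^{1-i\tau}\omega^{i\tau}]=\lim_{\mathcal U}\mathbb{E}\,e^{itY_n}.
\label{eq:char}
\end{equation}
By (\ref{eq:tail}), the laws of $Y_n$ converge along $\mathcal{U}$ to a probability measure on a bounded interval, and the interval does not depend on $\Psi$. Taking $K=\emptyset$ shows that $\Gamma_J$ is weakly continuous. Stone's theorem gives $\Gamma_J(t)=e^{ith_J}$, and $h_J$ is bounded because all its spectral measures lie in that interval. Part 1 follows, and (\ref{eq:char}) is part 2.

The bound (\ref{eq:tail}) also makes the $Y_n$ uniformly integrable. Hence
\[
\langle\Psi|h_J\Psi\rangle=\lim_{\mathcal U}\tfrac1nH(A_J|E)_{\Psi_n}
\]
for every unit vector of $\mathcal{H}$. This proves part 3.
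\end{proof}

\subsection{Consequences for Spectral Rates}

\begin{corollary}
\label{cor:weak}
For sources with finite alphabets, the weak form of every entropy inequality holds. The sharp form at $K$ holds if every $J$ with $c_J\neq0$ satisfies $J\subseteq K$ or $K\subseteq J$.
\end{corollary}
\begin{proof}
Let $\Psi$ purify the source. By Lemma~\ref{lem:density}, for every $\mathcal{U}$ the vector $\Psi$ lies in the spectral subspace of $h_J$ for the interval $[\uS_J,\oS_J]$. Taking the expectation of $\sum c_Jh_J\geq0$ in $\Psi$ gives the weak form.

For the sharp form suppose that $c_K<0$, the other case being symmetric. Let $\gamma<\oS_K$. Along some subsequence the density of $A_K$ exceeds $\gamma$ with probability bounded away from zero. If $\mathcal{U}$ contains that subsequence, then $\Phi=\{h_K\geq\gamma\}\Psi\neq0$. Since $h_K$ commutes with each $h_J$ that occurs, $\Phi$ lies in the same spectral subspaces as $\Psi$. Now take the expectation in $\Phi$ and let $\gamma\uparrow\oS_K$.
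\end{proof}

For instance, suppose each index belongs to exactly $k$ of the sets $J_1,\dots,J_r$. Shearer's inequality, a consequence of strong subadditivity, then gives $k\oS_{\{1,\dots,m\}}\leq\sum_l\oS_{J_l}$ for any quantum memory. The conditional entropy chain rules of \cite{bowen06} follow in the same way, from the commuting pair $h_K$ and $h_J-h_K$.

Classically no condition on $K$ is needed. We recall the standard argument for comparison.

\begin{proposition}
\label{prop:classical}
Let $A_1,\dots,A_m$ and $E$ be classical, with finite alphabets for the $A_i$. If $\sum c_JH_J$ is a non-negative combination of conditional mutual informations, then all its sharp forms hold.
\end{proposition}
\begin{proof}
The densities $Y_{J,n}=-\frac1n\log p_n(a_J|e)$ are defined on one probability space. The density $\iota_n$ of a conditional mutual information satisfies $\mathbb{E}\,2^{-n\iota_n}\leq1$. So, for any $\delta>0$, the relations $\sum c_JY_{J,n}\geq-\delta$ and $\uS_J-\delta\leq Y_{J,n}\leq\oS_J+\delta$ all hold with probability tending to one. For infinitely many $n$ this event meets the event that $Y_{K,n}$ is within $\delta$ of a prescribed one of $\uS_K$ and $\oS_K$. Now let $\delta\to0$.
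\end{proof}

\subsection{Realization of Arbitrary Observables}

We next show that $h_{\{1\}}$ and $h_{\{2\}}$ can act as any two positive matrices. Their commutator is an analogue, on the scale $n^2$, of the modular commutator of \cite{kim22}.

\begin{theorem}
\label{thm:realize}
For $j=1,\dots,r$ let $O_{2j-1},O_{2j}\geq0$ act on a finite-dimensional space $L_j$. There are isometries
\[
V_{j,n}:L_j\to A_{2j-1}A_{2j}B_jR_j,\qquad\log|A_i|=O(n),
\]
such that $V_n=\bigotimes_jV_{j,n}$ has the following properties. The memory $B=B_1\cdots B_r$ is maximally mixed for every input. With $E=B$, the induced isometry $V:\bigotimes_jL_j\to\mathcal{H}$ satisfies, for every $\mathcal{U}$ and every $J$,
\begin{equation}
h_JV=V\sum_{i\in J^*}O_i .
\label{eq:intertwine}
\end{equation}
Here $J^*$ is obtained from $J$ by deleting every pair $\{2j-1,2j\}$ contained in it.
\end{theorem}

Thus, in the source $V_n\xi$, the information density of $A_J$ given $B$ converges in law to the outcome of measuring $\sum_{i\in J^*}O_i$ in $\xi$. If the eigenvalues are chosen so that a sum determines its terms, the limiting spectra record the full statistics of an $r$-party Bell experiment with two settings each.

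The proof encrypts the input with one entry of a random table, of which the memory holds a shifted copy. The idea is borrowed from the one-time truth tables of classical secure computation \cite{ishai13}.

\begin{proof}
We describe one block. Write $L,A,C,B$ for its systems, and $P=\sum_kp_k\Pi_k$, $Q=\sum_lq_l\Pi_l'$ for the spectral decompositions of its two observables.

\emph{Step 1: two families of unitaries.} The systems $A$ and $C$ have bases labelled by $a=((a_k)_k,(a_l')_l)$ and $b=((b_k)_k,(b_l')_l)$. Here $a_k,b_k$ are strings of $\lceil np_k\rceil$ bits, and $a_l',b_l'$ are strings of $\lceil nq_l\rceil$ bits. Put
\begin{align}
Z(a,b)&=\sum_k(-1)^{a_k\cdot b_k}\Pi_k,\\
W(a,b)&=\sum_l(-1)^{a_l'\cdot b_l'}\Pi_l' .
\end{align}
These unitaries range over a finite set that does not depend on $n$. If $\xi$ is in the range of $\Pi_k$, then $\sum_{a,b}|a\rangle|b\rangle Z(a,b)\xi$ is proportional to $\xi$ tensored with a maximally entangled state of rank $2^{\lceil np_k\rceil}$. The same is true of $W$, $\Pi_l'$ and $q_l$.

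\emph{Step 2: a pad.} We need a finite set $\mathcal{T}$, permutations $\pi_a$ of $\mathcal{T}$, and unitaries $u(t,b)$ on $L$ taking $O(n)$ distinct values, such that
\begin{equation}
\mathbb{E}_{a,b,t}\big\|u(t,b)Z(a,b)-u(\pi_at,b)W(a,b)\big\|^2\to0,
\label{eq:pad}
\end{equation}
where the average is uniform.

Choose unitaries $g_1,g_2,\dots$ on $L$ whose empirical measures converge to the Haar measure. For a fixed unitary $G$ the same is true of $g_1G,g_2G,\dots$. The quadratic transport distance between the two empirical measures on $n$ points therefore tends to zero. By Birkhoff's theorem an optimal coupling is given by a permutation $\sigma_G$ of $\{1,\dots,n\}$, so that
\[
\frac1n\sum_{s=1}^n\|g_sG-g_{\sigma_G(s)}\|^2\to0 .
\]
Let $\mathcal{T}$ be the set of all functions $t$ from the labels $b$ to $\{1,\dots,n\}$, and define
\[
u(t,b)=g_{t(b)},\qquad(\pi_at)(b)=\sigma_{Z(a,b)W(a,b)^\dagger}(t(b)).
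\]
Only finitely many $G$ occur, so (\ref{eq:pad}) holds.

\emph{Step 3: the isometry.} Let $B$ and $D$ have bases labelled by $\mathcal{T}$, and let $R=DL$. With $\nu=(|A||C||\mathcal{T}|)^{-1/2}$, the isometry is
\begin{equation}
\xi\mapsto\nu\sum_{a,b,t}|a\rangle^A|b\rangle^C|\pi_at\rangle^B|t\rangle^D\,u(t,b)Z(a,b)\xi .
\label{eq:code1}
\end{equation}
By (\ref{eq:pad}) it differs by $o(1)$ in norm from the isometry
\begin{equation}
\xi\mapsto\nu\sum_{a,b,t}|a\rangle^A|b\rangle^C|t\rangle^B|\pi_a^{-1}t\rangle^D\,u(t,b)W(a,b)\xi .
\label{eq:code2}
\end{equation}
The two induce the same map into $\mathcal{H}$, so either may be used. For both, the label in $B$ is uniform and is determined by the labels in $A$ and $D$. Hence $B$ is maximally mixed and uncorrelated with the other blocks.

\emph{Step 4: the four cuts.} Call $A_JB$ the left side and all other systems the right side. In each block there are four possibilities.
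\begin{itemize}
\item Left side $AB$. In (\ref{eq:code1}), undo $\pi_a$ on the left and $u(t,b)$ on the right. What remains is a maximally entangled state on $BD$, tensored with $\sum|a\rangle|b\rangle Z(a,b)\xi$.
\item Left side $CB$. In (\ref{eq:code2}), undo $\pi_a^{-1}$ on the right. What remains is a maximally entangled state on $BD$, tensored with $\sum|a\rangle|b\rangle W(a,b)\xi$, followed by the unitary $u(t,b)$ on $L$ controlled from the left.
\item Left side $ACB$. In (\ref{eq:code1}), undo $\pi_a$ on the left. What remains is a maximally entangled state on $BD$, tensored with a product state on $AC$ and with $\xi$, followed by the unitary $u(t,b)Z(a,b)$ on $L$ controlled from the left.
\item Left side $B$. In (\ref{eq:code1}), undo $u(t,b)Z(a,b)$ and then apply $\pi_a$ to $D$, both on the right. Only the maximally entangled state on $BD$ crosses the cut.
\end{itemize}
Each controlled unitary takes $O(n)$ distinct values.

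Now let $\xi\in\bigotimes_jL_j$ be a joint unit eigenvector of the $O_i$ with $i\in J^*$, and let $\lambda$ be the sum of the eigenvalues. By Step 1 and the list above, the encoded vector is, up to unitaries on the two sides,
\[
\sum_{s=1}^{k}(\Lambda_s\otimes w_s)(\Phi_M\otimes\xi),\qquad k=O(n^r).
\]
Here $\Phi_M$ is maximally entangled of rank $M=|B|\,2^{n\lambda+O(1)}$, the $\Lambda_s$ are projections on the left, and the $w_s$ are unitaries on $\bigotimes_jL_j$. Each term has Schmidt rank at most $M$ and Schmidt coefficients at most $M^{-1/2}$. So the state on $A_JB$ has rank at most $kM$ and eigenvalues at most $k^2/M$. Its eigenvalues below $1/(nkM)$ then have total weight at most $1/n$.

As $B$ is maximally mixed, the information density is $-\frac1n\log(|B|\lambda_i)$ for a random eigenvalue $\lambda_i$. It therefore tends to $\lambda$ in probability. By Theorem~\ref{thm:operators}, $h_JV\xi=\lambda V\xi$. Such vectors $\xi$ span the input space and $h_J$ is linear, so (\ref{eq:intertwine}) follows.
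\end{proof}

Dense coding \cite{bennett92} makes all the systems classical except the memory.

\begin{proposition}
\label{prop:cq}
Let each $A_i$ consist of qubits, and let $B$ be maximally mixed in $\rho^{A_1\cdots A_mB}$. There is a state of independent uniform strings $X_i$ of $2\log|A_i|$ bits, with a maximally mixed memory $E=A_1\cdots A_mB$, that has the following property. For every $J$, the density of $X_J$ given $E$ has the law of the density of $A_J$ given $B$ in $\rho$, shifted by $\frac1n\sum_{i\in J}\log|A_i|$.
\end{proposition}
\begin{proof}
Apply to each $A_i$ the Pauli operator labelled by $X_i$. Given $X_J$, the state of $E$ is unitarily equivalent to $\rho^{A_JB}\otimes I/|A_{J^c}|$. In particular $E$ is maximally mixed. An eigenvalue $\lambda$ of $\rho^{A_JB}$ gives rise to eigenvalues $\lambda'=\lambda/(|A_J|^2|A_{J^c}|)$ on $X_JE$, of total weight $\lambda$. The claim follows from $|E|\lambda'=|B|\lambda/|A_J|$.
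\end{proof}

\section{Inequalities That Do Not Transfer}

For four systems and a memory, consider the inequality
\begin{equation}
H_{13}+H_{24}+2H_{12}+2H_{34}\geq H_{14}+H_{23}+2H_{1234}.
\label{eq:main}
\end{equation}
It holds for all states, because the difference of its two sides is
\begin{multline*}
I(1{:}4)+I(2{:}3)+I(1{:}4|3)+I(2{:}3|4)\\
+I(2{:}34|1)+I(1{:}34|2),
\end{multline*}
where every mutual information is also conditioned on $E$. Each index has total weight three on either side, so the shifts in Proposition~\ref{prop:cq} cancel.

\subsection{Spectral Entropy Rates}

The sharp form of (\ref{eq:main}) at $\{1,4\}$ is
\begin{equation}
\oS_{13}+\oS_{24}+2\oS_{12}+2\oS_{34}\geq\oS_{14}+\uS_{23}+2\uS_{1234}.
\label{eq:sharp}
\end{equation}
By Proposition~\ref{prop:classical} it holds for all classical sources with finite alphabets and a classical memory of any size.

\begin{theorem}
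\label{thm:hardy}
There is a source consisting of four independent uniform strings of $4n$ bits and a memory of $2n^2+12n$ qubits for which the left side of (\ref{eq:sharp}) is $26$ and the right side is $27$.
\end{theorem}
\begin{proof}
Apply Theorem~\ref{thm:realize} to two qubits, with the state and observables of Hardy's paradox \cite{hardy93}:
\begin{gather*}
\xi=\big(|01\rangle+|10\rangle+|11\rangle\big)/\sqrt3,\\
O_1=O_4=|{-}\rangle\langle{-}|,\qquad O_2=O_3=|1\rangle\langle1| ,
\end{gather*}
where $|{-}\rangle=(|0\rangle-|1\rangle)/\sqrt2$. The vector $\xi$ is orthogonal to $|{-}\rangle|1\rangle$, to $|1\rangle|{-}\rangle$ and to $|0\rangle|0\rangle$. Its squared overlap with $|{-}\rangle|{-}\rangle$ is $1/12$. Hence the largest outcome of $O_1+O_3$ is $1$, as is that of $O_2+O_4$. The smallest outcome of $O_2+O_3$ is $1$, and the largest outcome of $O_1+O_4$ is $2$. For $J=\{1,2\}$, $\{3,4\}$ and $\{1,2,3,4\}$ the set $J^*$ is empty, so the density tends to $0$.

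Each $A_i$ has $2n$ qubits. Proposition~\ref{prop:cq} therefore gives strings of $4n$ bits and adds $2|J|$ to the rates, so that
\begin{gather*}
\oS_{13}=\oS_{24}=\uS_{23}=5,\qquad\oS_{14}=6,\\
\oS_{12}=\oS_{34}=4,\qquad\uS_{1234}=8 .
\end{gather*}
These values give $26$ and $27$.

It remains to reduce the memory. In each block $a=(a_z,a_x)$ and $b=(b_z,b_x)$ are pairs of $n$-bit strings. The unitaries $Z$ and $W$ are, in some order, the Pauli matrices $\sigma_z^{a_z\cdot b_z}$ and $\sigma_x^{a_x\cdot b_x}$. In Step 2 we may take for $\mathcal{T}$ the set of functions
\[
t(b)=(-1)^{b_z^{T}Mb_x}\,\sigma_z^{p\cdot b_z}\,\sigma_x^{q\cdot b_x},
\]
where $p,q\in\mathbb{F}_2^n$ and $M\in\mathbb{F}_2^{n\times n}$. Since $\sigma_z$ and $\sigma_x$ anticommute, this set is a group under pointwise multiplication. It has order $2^{n^2+2n}$, and it contains $Z(a,\cdot)$ and $W(a,\cdot)$. Put
\[
u(t,b)=t(b),\qquad\pi_at=t\,Z(a,\cdot)\,W(a,\cdot)^\dagger .
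\]
Then $u$ takes at most eight values, and the left side of (\ref{eq:pad}) is zero. The final memory has $2(n^2+2n)+8n$ qubits.
\end{proof}

\subsection{Smooth Entropies}

Recall from \cite{tomamichel16} that
\begin{align*}
H_{\min}(A|E)&=\max_\tau\max\{h:\rho^{AE}\leq2^{-h}I\otimes\tau\},\\
H_{\max}(A|E)&=\max_\tau\log\big\|\sqrt{\rho^{AE}}\sqrt{I\otimes\tau}\big\|_1^2,
\end{align*}
where $\tau$ ranges over states of $E$. The smooth entropies $H_{\min}^\epsilon$ and $H_{\max}^\epsilon$ are respectively the largest and the smallest values over subnormalized $\sigma$ with $1-\|\sqrt\rho\sqrt\sigma\|_1^2\leq\epsilon^2$.

The most cautious one-shot analogue of (\ref{eq:main}) has max-entropies on the left and min-entropies on the right. We show that even this fails. Two lemmas are needed.

\begin{lemma}
\label{lem:smooth}
Let $\rho_n^E$ be maximally mixed, and let $0<\epsilon<1$. Then, for all large $n$:
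\begin{enumerate}
\item $H^\epsilon_{\min}(A|E)\geq n\gamma$ if $\limsup\Pr[Y_n<\gamma]<\epsilon^2/2$;
\item $H^\epsilon_{\max}(A|E)\leq n\gamma+\log n$ if $\limsup\Pr[Y_n>\gamma]<\epsilon^2/2$.
\end{enumerate}
\end{lemma}
\begin{proof}
Write $\rho=\rho_n^{AE}$. For part 1 let $Q=\{\rho\leq2^{-n\gamma}/|E|\}$ and $\sigma=Q\rho Q$. Then $\sigma\leq2^{-n\gamma}I\otimes I/|E|$ and $\|\sqrt\rho\sqrt\sigma\|_1=\Pr[Y_n\geq\gamma]$.

For part 2 let $Q=\{\rho\geq2^{-n\gamma}/|E|\}$ and $T=\Tr_AQ$, so that $\Tr\,T\leq2^{n\gamma}|E|$. The projection $\Pi=\{T\leq n2^{n\gamma}\}$ on $E$ then satisfies $\Tr[(I-\Pi)\rho^E]\leq1/n$. Put $\sigma=\Pi Q\rho Q\Pi$. By Uhlmann's theorem,
\[
\|\sqrt\rho\sqrt\sigma\|_1\geq|\Tr[\Pi Q\rho]|\geq\Pr[Y_n\leq\gamma]-n^{-1/2}.
\]
For every state $\tau$, H\"older's inequality gives
\[
\big\|\sqrt{I\otimes\tau}\,\Pi Q\sqrt\rho\big\|_1^2\leq\Tr[\tau\Pi T\Pi]\leq n2^{n\gamma},
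\]
which is the required bound on the max-entropy of $\sigma$.
\end{proof}

The next lemma is due to Zohren, Reska, Gill and Westra \cite{zohren10}, following \cite{zohren08}. We include a proof in the form needed here.

\begin{lemma}
\label{lem:bell}
For every $\eta>0$ there are Hermitian matrices $O_1,O_2$ on one copy of $\mathbb{C}^d$, Hermitian matrices $O_3,O_4$ on another, and a unit vector $\xi\in\mathbb{C}^d\otimes\mathbb{C}^d$, such that each of the events
\begin{align*}
O_1+O_3&\leq-\tfrac14,& O_2+O_4&\leq-\tfrac14,\\
O_1+O_4&\geq\tfrac14,& O_2+O_3&\geq\tfrac14
\end{align*}
has probability at least $1-\eta$ in $\xi$.
\end{lemma}
\begin{proof}
For $0<\kappa<\frac12$ the function $e^{-i\pi/4}(1-e^{i\theta})^{-\kappa}$ is square integrable on $(0,2\pi)$ and has no negative Fourier coefficients. Its product with $e^{i\theta/4}$ is
\[
(2\sin(\theta/2))^{-\kappa}\,e^{i(\theta-\pi)(1-2\kappa)/4},
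\]
whose argument tends uniformly to $0$ as $\kappa\to\frac12$. Truncating and normalizing, we obtain $F(\theta)=\sum_{m=0}^qF_me^{im\theta}$ with $\sum|F_m|^2=1$ and
\[
\|\mathrm{Im}(e^{i\theta/4}F)\|_{L^2(d\theta/2\pi)}<\eta/4 .
\]

Let $d>q+1$ and $\theta_j=2\pi j/d$ for $0\leq j<d$. Define
\[
\xi=\frac1{\sqrt d}\sum_je^{i\theta_j/4}F(\theta_j)|j\rangle|j\rangle,\quad
e_s=\frac1{\sqrt d}\sum_je^{is\theta_j}|j\rangle .
\]
By convergence of Riemann sums, the complex conjugate $\bar\xi$ satisfies $\|\xi-\bar\xi\|\leq\eta/2$ for large $d$.

Each observable has an orthonormal eigenbasis of vectors $e_s$, with eigenvalue $s$ on $e_s$. For $O_1$ and $O_2$ take $s=\alpha+k$, with $\alpha=0$ and $\frac12$ respectively. For $O_3$ and $O_4$ take $s=\beta-l$, with $\beta=-\frac14$ and $\frac14$ respectively. Here $0\leq k,l<d$.

For the pairs $14$ and $23$ the sum of the outcomes is $\frac14+k-l$. In $\xi$, the pair $(k,l)$ has probability $|F_m|^2/d$ if $k-l\equiv m\pmod d$ for some $0\leq m\leq q$, and probability zero otherwise. For each $m$ only $m$ such pairs have $k<l$. So the event fails with probability at most $q/d$.

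For the pairs $13$ and $24$ the sum is $-\frac14+c+k-l$, with $c=0$ and $1$ respectively. In $\bar\xi$, the pair $(k,l)$ has probability $|F_m|^2/d$ if $c+k-l\equiv-m\pmod d$. For each $m$ only $m+c$ such pairs have $c+k-l>0$. So in $\xi$ the event fails with probability at most $(q+1)/d+\eta/2$. It remains to take $d$ large.
\end{proof}

\begin{theorem}
\label{thm:smooth}
For every $0<\epsilon<1$ there is a source consisting of four independent uniform strings of $O_\epsilon(n)$ bits and a finite-dimensional quantum memory such that, for all large $n$,
\begin{align}
&H_{\max}^\epsilon(X_1X_3|E)+H_{\max}^\epsilon(X_2X_4|E)\nonumber\\
&\qquad+2H_{\max}^\epsilon(X_1X_2|E)+2H_{\max}^\epsilon(X_3X_4|E)+n/2\nonumber\\
&\leq H_{\min}^\epsilon(X_1X_4|E)+H_{\min}^\epsilon(X_2X_3|E)\nonumber\\
&\qquad+2H_{\min}^\epsilon(X_1X_2X_3X_4|E).
\label{eq:oneshot}
\end{align}
\end{theorem}
\begin{proof}
Take the observables of Lemma~\ref{lem:bell} with $\eta<\epsilon^2/2$, and add a common constant to make them positive. Apply Theorem~\ref{thm:realize} and then Proposition~\ref{prop:cq}. The added constant and the shifts contribute equally to the two sides of (\ref{eq:oneshot}), so we leave them out of the notation.

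The densities for $12$, $34$ and $1234$ tend to $0$ in probability. The limiting laws for $13$ and $24$ have mass at least $1-\eta$ on $(-\infty,-\frac14]$, and those for $14$ and $23$ have mass at least $1-\eta$ on $[\frac14,\infty)$. Apply Lemma~\ref{lem:smooth} to each term with a margin $\delta>0$. The weighted sum of the max-entropies is at most $n(-\frac12+6\delta)+6\log n$. That of the min-entropies is at least $n(\frac12-4\delta)$. Taking $\delta=1/40$ proves the claim.
\end{proof}

Increasing the smoothing parameter in any term only strengthens (\ref{eq:oneshot}). Hence no choice of seven fixed smoothing parameters in $(0,1)$ gives a valid version of (\ref{eq:main}) with max-entropies on the left and min-entropies on the right. This remains so if one allows a correction that is sublinear in the length of the strings.

\subsection{Growing Alphabets}

If the systems are allowed to grow slightly faster, an inequality can fail for every choice of upper and lower rates. Let $F=A_1A_2B_1$, $G=A_3A_4B_2$ and $B=B_1B_2$. Every state satisfies
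\begin{multline}
H(A_1A_3|B)+H(A_2A_4|B)+2I(F{:}G)\\
\geq H(A_1A_4|B)+H(A_2A_3|B).
\label{eq:five}
\end{multline}
Indeed, with $I_{ij}=I(A_iB_1{:}A_jB_2)$, the difference of the two sides is $2I(F{:}G)-I_{13}-I_{24}+I_{14}+I_{23}$, and $0\leq I_{ij}\leq I(F{:}G)$.

The sup-spectral mutual information rate $\oS(F{:}G)$ of \cite{bowen06} is the infimum of the $\gamma$ for which $\Tr(\rho_n^{FG}-2^{n\gamma}\rho_n^F\otimes\rho_n^G)_+\to0$. It is shown there that $0\leq\uS(F{:}G)\leq\oS(F{:}G)$.

\begin{corollary}
For every positive function $g(n)\to\infty$ there is a quantum source with $\log|A_i|\leq n\,g(n)$, and $B$ of unrestricted finite dimension, such that
\begin{gather*}
\oS(A_1A_3|B)=\oS(A_2A_4|B)=-\infty,\quad\oS(F{:}G)=0,\\
\uS(A_1A_4|B)=\uS(A_2A_3|B)=+\infty .
\end{gather*}
\end{corollary}
\begin{proof}
For each integer $k\geq1$ take the observables of Lemma~\ref{lem:bell} with $\eta=1/k$. Multiply them by $8k$, add an integer $c_k$ to make them positive, and apply Theorem~\ref{thm:realize}. Then attach $nc_k$ Bell pairs between each $A_i$ and the memory of its block. This subtracts $c_k|J|$ from the density of $A_J$ given $B$.

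In the resulting $k$th source, for large $n$, the densities for $13$ and $24$ are at most $-k$, and those for $14$ and $23$ are at least $k$, each with probability at least $1-2/k$. Also, $\xi$ lies in the support of the product of its marginals, so $|\xi\rangle\langle\xi|$ is bounded by a constant $C_k$ times that product. The blocks are produced by separate channels, and hence $\rho_n^{FG}\leq C_k\,\rho_n^F\otimes\rho_n^G$.

Choose $n_1<n_2<\cdots$ such that, for $n\geq n_k$, the $k$th source satisfies these bounds together with $\log C_k\leq n/k$ and $\log|A_i|\leq n\,g(n)$. Use the $k$th source when $n_k\leq n<n_{k+1}$, and trivial systems when $n<n_1$. The rates now follow from Lemma~\ref{lem:density} and the definition of $\oS(F{:}G)$.
\end{proof}

\section{Discussion}

For finite alphabets and an arbitrary quantum memory, every linear inequality for the conditional von Neumann entropies holds beyond {i.i.d.} as an inequality between information operators. A spectral rate is an extreme outcome of one such operator. To deduce a sharp inequality between rates, the classical argument assigns values to all the operators at once, and Hardy's paradox shows that this is not allowed. The relations of \cite{bowen06} remain valid one at a time. But one may not add entropy inequalities, cancel terms, and then pass to the sharp spectral form or to smooth entropies, even when only the side information is quantum.

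In all our counterexamples the memory is much larger than the systems conditioned on it, the smallest having $O(n^2)$ qubits. We have not decided whether a sharp form can fail when the memory also has $O(n)$ qubits, or is absent. By the proof of Corollary~\ref{cor:weak}, all sharp forms would hold in that case if the operators $h_J$ were shown to commute there.

\end{document}
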